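# A √d Adaptivity Threshold for Constant-Step Zeroth-Order Adam under a Pointwise Hessian Trace Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The success of zeroth-order (ZO) optimization in high dimension is usually attributed to a Hessian of small trace. The *weak adaptivity hypothesis* of MeZO-A³dam adds that the constant $\delta$ in the denominator of ZO-Adam should grow with the dimension $d$. That work takes $\delta$ of order $\sqrt{d\log d}$ under a curvature bound on large balls. We determine the order needed when the balls shrink to points, that is, for smooth Lipschitz nonconvex losses whose signed Hessian trace is bounded above everywhere. Fix the momentum parameters and a small accuracy $\varepsilon$, and use a constant step size and a small smoothing parameter. Whenever $\delta$ exceeds a constant multiple of $\varepsilon$, we show that ZO-Adam needs $\Omega((\varepsilon^2d/\delta^2)^{1/3})$ iterations in the worst case to reach an $\varepsilon$-stationary point, even without sampling noise. Conversely, if $\delta\ge C\sqrt d/\varepsilon^3$, a suitable step size gives a complexity that is independent of $d$ without momentum and logarithmic in $d$ with momentum. The lower bound arises because Adam's preconditioner makes the parameters slightly non-Gaussian, and a loss can detect this while keeping its Hessian trace bounded above.

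## 1 Introduction

MeZO (Malladi et al., 2023) fine-tunes language models from loss values alone. Classical bounds for such methods grow linearly with the dimension (Nesterov & Spokoiny, 2017). The analysis of MeZO avoids this factor by assuming that one matrix of small effective rank dominates the Hessian on a ball around each iterate.

MeZO-A³dam (Anonymous, n.d.) carries this approach over to Adam. Its convergence statement uses two quantities that grow with $d$: a ball of radius proportional to $\alpha d/\delta$, where $\alpha$ is the step size, and an adaptivity parameter $\delta$ of order $\sqrt{d\log d}$. The second is offered as evidence for the weak adaptivity hypothesis, and the authors remark that its order might be improved. A sufficient condition, however, cannot show that $\delta$ has to grow.

Two recent developments make the question more pressing. For ZO descent without a preconditioner, the balls can be replaced by pointwise bounds on the Hessian spectrum (Akiyama, 2026; Peng et al., 2026). Also, Adam's second-moment estimate is nearly the same in all coordinates in the ZO setting (Dbouk et al., 2026). One might therefore expect that the radius and the scaling of $\delta$ can both be removed. We show that they cannot.

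**Table 1:** Dependence of the iteration complexity on $d$ at fixed accuracy.

| Work | Method | Curvature condition | Result |
|---|---|---|---|
| Anonymous (n.d.) | ZO-Adam, $\delta\gtrsim\sqrt{d\log d}$ | dominating matrix on balls | stated to be $O(1)$ |
| Akiyama (2026) | ZO descent | pointwise, absolute eigenvalues | $O(1)$ |
| Peng et al. (2026) | three-point search | pointwise, positive eigenvalues | $O(1)$ |
| **Theorem 4.1** | ZO-Adam, $\delta\gtrsim\varepsilon$ | pointwise, signed trace | $\Omega((d/\delta^2)^{1/3})$ |
| **Theorem 4.2** | ZO-Adam, $\delta\gtrsim\sqrt d/\varepsilon^3$ | pointwise, signed trace | $O(\log d)$; $O(1)$ if $\beta_1=0$ |

Our contributions concern smooth Lipschitz losses with bounded signed trace, fixed $\beta_1,\beta_2$, constant step sizes and small smoothing parameters.

- **A polynomial lower bound.** For $\delta\gtrsim\varepsilon$ and each step size, we construct a noiseless loss on which ZO-Adam needs $\Omega((\varepsilon^2d/\delta^2)^{1/3})$ iterations.
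- **A single loss that resists tuning.** In the same range of $\delta$, one loss forces $\Omega((\varepsilon^2d/\delta^2)^{1/5})$ iterations for every step size $\alpha\le\delta/\varepsilon$.
- **Sharpness of the threshold.** The polynomial dependence on $d$ disappears once $\delta\gtrsim\sqrt d/\varepsilon^3$. On this class, the weak adaptivity hypothesis thus holds with exponent exactly $1/2$.

## 2 Preliminary: Zeroth-Order Adam

We minimize $f(\theta)=\mathbb E_zF(\theta;z)$ over $\mathbb R^d$, with $d\ge2$ and $\theta_0=0$. At step $t$, draw a fresh sample $z_t$ and an independent direction $u_t\sim\mathcal N(0,I_d)$. The two-point estimator (Spall, 1992; Nesterov & Spokoiny, 2017) is

$$g_t=p_tu_t,\qquad p_t=\frac{F(\theta_{t-1}+\mu u_t;z_t)-F(\theta_{t-1}-\mu u_t;z_t)}{2\mu}.$$

ZO-Adam feeds this estimator to bias-corrected Adam (Kingma & Ba, 2015), as in Algorithm 1 of Anonymous (n.d.). With coordinatewise operations,

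$$\hat m_t=\sum_{s=1}^ta_{ts}g_s,\qquad \hat v_t=\sum_{s=1}^tb_{ts}g_s^2,\qquad \theta_t=\theta_{t-1}-\frac{\alpha\,\hat m_t}{\sqrt{\hat v_t}+\delta}.$$

Here $\beta_1,\beta_2\in[0,1)$, and the weights, each summing to one over $s$, are

$$a_{ts}=\frac{(1-\beta_1)\beta_1^{t-s}}{1-\beta_1^t},\qquad b_{ts}=\frac{(1-\beta_2)\beta_2^{t-s}}{1-\beta_2^t}.$$

We study the hitting time $\tau_\varepsilon=\min\{t\ge0:\|\nabla f(\theta_t)\|<\varepsilon\}$. Throughout, $c,C>0$ depend only on $\beta_1,\beta_2$ and may change from line to line.

## 3 Why a Loss Can Detect Adaptivity

### 3.1 Idle coordinates are not Gaussian

Write $\theta=(x,y)\in\mathbb R\times\mathbb R^n$ with $n=d-1$, and run ZO-Adam on the linear loss $\varepsilon x$. Put

$$\kappa=\varepsilon/\delta,\qquad \ell=\alpha\varepsilon/\delta.$$

Then $p_t=\varepsilon\xi_t$, where $\xi_t$ is the first coordinate of $u_t$. Extend $\xi$ to a two-sided i.i.d. sequence, and write $\mathbb E_\xi$ for expectation given $\xi$. Given $\xi$, the coordinates of $y_t$ are independent copies of $-\ell X_t$, where

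$$X_t=\sum_{j=1}^t\frac{\sum_{s\le j}a_{js}\xi_s\zeta_s}{1+\kappa\big(\sum_{s\le j}b_{js}\xi_s^2\zeta_s^2\big)^{1/2}},\qquad \zeta_s\overset{\text{iid}}{\sim}\mathcal N(0,1).\tag{1}$$

Without the preconditioner, $X_t$ would be conditionally Gaussian. With it, the characteristic function of $X_t$ falls below that of the matching Gaussian.

**Lemma 3.1 (Departure from Gaussianity).** *There are $\kappa_0,\nu_0\in(0,1]$, depending only on $\beta_1,\beta_2$, and an event $\mathcal E$ determined by $\xi$ with $\mathbb P(\mathcal E)\ge0.95$, such that the following holds on $\mathcal E$. For all $t\ge1$, $0<\kappa\le\kappa_0$ and $0<\nu\le\nu_0/\sqrt t$,*

$$\sum_{s=1}^t\xi_s^2\le Ct,\qquad \mathbb E_\xi X_t^4\le Ct^2,\qquad e^{-\nu^2\mathbb E_\xi X_t^2/2}-\mathbb E_\xi\cos(\nu X_t)\ge c\kappa t\nu^4.$$

The proof is in Appendix B. At frequency $\nu\asymp t^{-1/2}$ the gap is at least of order $\kappa/t$, which is visible across $n$ independent coordinates when $n$ is large.

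### 3.2 Detection costs almost no trace

Comparing an empirical characteristic function with a fitted Gaussian one is a classical normality test (Epps & Pulley, 1983). We build this test into the loss. For $\omega>0$, let

$$w_\omega(y)=\frac{\sqrt n}{\omega}\left[\exp\Big(-\frac{\omega^2\|y\|^2}{2n}\Big)-\frac1n\sum_{i=1}^n\cos(\omega y_i)\right].\tag{2}$$

**Lemma 3.2.** *We have $w_\omega(0)=0$, $\|\nabla w_\omega\|\le2$, $\|\nabla^2w_\omega\|\le2\omega/\sqrt n$, and*

$$\operatorname{Tr}\nabla^2w_\omega\le-\omega^2w_\omega+\omega/\sqrt n.$$

*Proof.* With $q=\omega^2\|y\|^2/n$,

$$\nabla w_\omega=\frac{(\sin\omega y_i)_i-\omega e^{-q/2}y}{\sqrt n},\qquad \nabla^2w_\omega=\frac{\omega}{\sqrt n}\Big[\operatorname{diag}(\cos\omega y_i)-e^{-q/2}\Big(I-\frac{\omega^2yy^\top}{n}\Big)\Big].$$

Each of $\sqrt q\,e^{-q/2}$, $|1-q|e^{-q/2}$ and $qe^{-q/2}$ is at most one. ∎

Thus $w_\omega$ is nearly superharmonic wherever it is positive, and Lemma 3.1 places Adam's iterates on that side. This lets us raise a high plateau under the iterates while keeping the trace bounded above. Adam's first step lands on the plateau, and its later steps descend the plateau's gentle slope.

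## 4 Theory

We normalize the usual constants to one.

**(C-1)** Each $F(\cdot;z)$ is $1$-Lipschitz and has a $1$-Lipschitz gradient.

**(C-2)** The loss $f$ is $C^2$ and satisfies $f(0)-\inf f\le1$.

**Assumption 4.1 (Pointwise trace bound).** For some $r\ge1$, we have $\operatorname{Tr}\nabla^2f(\theta)\le r$ for all $\theta\in\mathbb R^d$.

Let $\mathcal F_r$ be the class of problems satisfying these three conditions. A problem is *noiseless* if $F(\cdot;z)=f$.

Assumption 4.1 is the local effective rank condition with radius zero, imposed at every point. Indeed, suppose $\nabla^2f(\theta)\preceq H\preceq I$ and $\operatorname{Tr}H\le r\|H\|$. Since $\nabla^2f\succeq-I$, we have $\|H\|\le1$, so $\operatorname{Tr}\nabla^2f(\theta)\le r$. Conversely, raising the top eigenvalue of $\nabla^2f(\theta)$ to one gives such an $H$ with effective rank at most $r+2$.

### 4.1 Lower bound

**Theorem 4.1 (Lower bound for ZO-Adam).** *Fix $\beta_1,\beta_2\in[0,1)$. There are $c,C_0>0$ such that the following holds whenever $0<\varepsilon\le1/80$, $\delta\ge C_0\varepsilon$ and $0<\mu\le1/(2\sqrt d)$.*

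*(a) For every $\alpha>0$, there is a noiseless $C^\infty$ problem in $\mathcal F_1$ on which*

$$\mathbb P\big(\tau_\varepsilon>c\,(\varepsilon^2d/\delta^2)^{1/3}\big)\ge3/4.$$

*(b) There is a single noiseless $C^\infty$ problem in $\mathcal F_1$ on which, for every $0<\alpha\le\delta/\varepsilon$,*

$$\mathbb P\big(\tau_\varepsilon>c\,(\varepsilon^2d/\delta^2)^{1/5}\big)\ge3/4.$$

The proof is in Appendix C.

**On novelty.** Peng et al. (2026) prove dimension-dependent lower bounds under a trace budget for deterministic methods. Their bound for randomized methods does not grow with $d$. We know of no earlier lower bound that grows with $d$ for Gaussian ZO-Adam at a fixed trace budget.

**On scope.** The construction uses cancellation between positive and negative Hessian eigenvalues. Theorem 4.1 makes no claim about convex losses, about the smaller classes of Akiyama and of Peng et al., or about the full-radius assumption of MeZO-A³dam. It shows that removing the radius from that assumption makes the scaling of $\delta$ indispensable.

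### 4.2 Sharpness of the threshold

**Theorem 4.2 (Upper bound for ZO-Adam).** *Fix $\beta_1,\beta_2\in[0,1)$. There is $C_1>0$ such that the following holds whenever $0<\varepsilon\le1$, $\delta\ge C_1\sqrt d/\varepsilon^3$ and $0<\mu\le\varepsilon^3/(C_1d^{3/2})$. For a suitable step size $\alpha$, every problem in $\mathcal F_r$ satisfies $\mathbb P(\tau_\varepsilon\le T)\ge3/4$, where*

$$T\le C\Big(\frac r{\varepsilon^4}+\mathbf 1_{\{\beta_1>0\}}\frac{\log d}{\varepsilon^8}\Big).$$

The proof is in Appendix D. It also covers the method with the preconditioner removed, so the slowdown in Theorem 4.1 is due to the preconditioner.

Let $T_*(d)$ be the least $T$ for which some $\alpha>0$ and $0<\mu\le1/(2\sqrt d)$ give $\mathbb P(\tau_\varepsilon\le T)\ge1/2$ on all of $\mathcal F_r$. The two theorems give the following.

**Corollary 4.1 (Adaptivity threshold).** *Fix $\beta_1,\beta_2,r$ and $\varepsilon\le1/80$, and let $\delta=\delta(d)\ge C_0\varepsilon$.*

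1. *If $T_*(d)$ is bounded, then $\delta=\Omega(\sqrt d)$.*
2. *If $\delta=O(d^a)$ with $a<1/2$, then $T_*(d)=\Omega(d^{(1-2a)/3})$.*
3. *If $\delta\ge C_1\sqrt d/\varepsilon^3$, then $T_*(d)=O(\log d)$, and $T_*(d)=O(1)$ when $\beta_1=0$.*

**Remarks.** In the notation $\delta=\delta_0h(d)$ of MeZO-A³dam, the scaling $h(d)=\sqrt{d\log d}$ is within a factor $\sqrt{\log d}$ of the smallest possible order on $\mathcal F_r$. Our proofs use none of that paper's results. In particular, they do not use its Lemma C.6, which states $\mathbb E\|\langle a,u\rangle u\|^2=3\|a\|^2$; the correct value is $(d+2)\|a\|^2$.

## 5 Conclusion

Under a pointwise bound on the signed Hessian trace, and in the parameter range of Corollary 4.1, the worst-case cost of ZO-Adam stops being polynomial in $d$ when $\delta$ reaches order $\sqrt d$. We have not shown that the exponent $1/3$ is optimal, or that momentum requires the factor $\log d$. Step-size schedules, larger smoothing parameters and the range $\delta\ll\varepsilon$ also remain open.

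## References

S. Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.

Anonymous. MeZO-A³dam: Memory-efficient zeroth-order Adam with adaptivity adjustments for fine-tuning LLMs. Manuscript under review, n.d.

X. Chen, S. Liu, K. Xu, X. Li, X. Lin, M. Hong, and D. Cox. ZO-AdaMM: Zeroth-order adaptive momentum method for black-box optimization. *NeurIPS*, 2019.

H. Dbouk, N. Gazagnadou, M. Reisser, and C. Louizos. On adaptivity in zeroth-order optimization. arXiv:2605.03869, 2026.

T. W. Epps and L. B. Pulley. A test for normality based on the empirical characteristic function. *Biometrika*, 70(3):723–726, 1983.

E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *European Control Conference*, 2015.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

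S. Malladi, T. Gao, E. Nichani, A. Damian, J. D. Lee, D. Chen, and S. Arora. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17(2):527–566, 2017.

Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

M. Song, L. Zhang, B. Li, N. He, M. Muehlebach, and S. Oh. Zeroth-order optimization at the edge of stability. arXiv:2604.14669, 2026.

J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control*, 37(3):332–341, 1992.

P. Yue, L. Yang, C. Fang, and Z. Lin. Zeroth-order optimization with weak dimension dependency. *COLT*, 2023.

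M. Zaheer, S. Reddi, D. Sachan, S. Kale, and S. Kumar. Adaptive methods for nonconvex optimization. *NeurIPS*, 2018.

L. Zhang, B. Li, K. K. Thekumparampil, S. Oh, and N. He. DPZero: Private fine-tuning of language models without backpropagation. *ICML*, 2024.

# Appendix

## A Related Work

**Curvature conditions.** Malladi et al. (2023) and Zhang et al. (2024) dominate the Hessian by a matrix of small trace, locally and globally respectively. Yue et al. (2023) and Akiyama (2026) use sums of absolute eigenvalues. Peng et al. (2026) obtain an upper bound that charges only the positive eigenvalues at each point. These analyses do not cover Adam's preconditioner.

**Adaptive methods.** The counterexamples of Reddi et al. (2018) for first-order Adam rely on losses that vary between steps. Our loss is fixed, and the obstruction grows with the dimension. Zaheer et al. (2018) study the role of $\delta$ in first-order methods. In the ZO setting, Chen et al. (2019) give dimension-dependent upper bounds, and Song et al. (2026) analyze linear stability with a frozen preconditioner. Dbouk et al. (2026) replace the preconditioner by a scalar computed from the $p_t$. That change leaves the idle coordinates of Section 3.1 conditionally Gaussian, so our construction does not apply to it.

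## B Proof of Lemma 3.1

Fix $t$ and let $\kappa\in[0,1]$. In this appendix, $g_s=\xi_s\zeta_s$ is a scalar, $\partial_s=\partial/\partial g_s$, and a dot denotes $\partial/\partial\kappa$. Unspecified sums run over $1,\dots,t$. Equation (1) reads $X_t=\sum_sA_s$, where

$$A_s=g_sW_s,\qquad W_s=\sum_{j=s}^t\frac{a_{js}}{1+\kappa\sqrt{V_j}},\qquad V_j=\sum_{s\le j}b_{js}g_s^2.$$

Put $Q=\sum_sA_s^2$ and $R=\sum_sA_s^4$.

**Step 1: Local bounds.** Let $\lambda=\max\{1/2,\beta_1,\sqrt{\beta_2}\}$, so that $a_{js}$ and $\sqrt{b_{js}}$ are at most $\lambda^{j-s}$. Extend $\zeta$ to a two-sided i.i.d. sequence, and set

$$K_s=\sum_{i\in\mathbb Z}\lambda^{|i-s|/4}(1+\xi_i^2+\zeta_i^2).$$

Each of $1$, $\xi_s^2$, $|g_s|$ and $\sqrt{V_s}$ is at most $K_s$. Since $K_i\le\lambda^{-|i-s|/4}K_s$, we also have

$$\sum_i\lambda^{|i-s|}K_i^q\le CK_s^q\qquad(0\le q\le3).$$

For $s\le j$ we have $|\partial_s\sqrt{V_j}|\le\sqrt{b_{js}}$. Hence

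$$0\le W_s\le C,\quad |\dot W_s|\le CK_s,\quad |\partial_sW_i|\le C\kappa\lambda^{|i-s|},\quad |\partial_s\dot W_i|\le C\lambda^{|i-s|}.$$

Write $\partial_sQ=2(g_sW_s^2-Z_s)$, where $Z_s=-\sum_ig_i^2W_i\,\partial_sW_i$. It follows that

$$|A_s|\le CK_s,\quad |\dot A_s|\le CK_s^2,\quad |Z_s|\le C\kappa K_s^2,\quad |\partial_sQ|\le CK_s^2,\quad |\partial_s\dot Q|\le CK_s^3.\tag{3}$$

**Step 2: The event $\mathcal E$.** The sequences $\mathbb E_\xi K_s^{10}$ and $\mathbb E_\xi[\xi_s^2g_s^4K_s^{-6}]$ are stationary, ergodic, integrable and almost surely positive. By Birkhoff's theorem, their running averages are almost surely bounded above and bounded away from zero. Thus, for suitable $c$ and $C$, there is an event $\mathcal E$ of probability at least $0.95$ on which

$$\sum_{s=1}^t\mathbb E_\xi K_s^{10}\le Ct,\qquad \sum_{s=1}^t\mathbb E_\xi[\xi_s^2g_s^4K_s^{-6}]\ge ct\qquad\text{for all }t\ge1.\tag{4}$$

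Fix $\xi\in\mathcal E$ and drop the subscript on $\mathbb E_\xi$. By Hölder's inequality,

$$\mathbb E\prod_{i=1}^k\Big(\sum_sK_s^{q_i}\Big)\le Ct^k\qquad\text{whenever }q_i>0,\ \sum_iq_i\le10.\tag{5}$$

We use two standard Gaussian facts for locally Lipschitz $\phi(g)$ with polynomially bounded derivatives. The first is integration by parts, $\mathbb E[g_s\phi]=\xi_s^2\,\mathbb E\,\partial_s\phi$. The second is the Poincaré inequality for even functions,

$$\operatorname{Var}\phi\le\frac12\sum_s\xi_s^2\,\mathbb E(\partial_s\phi)^2.\tag{6}$$

The factor $1/2$ holds because an even function has no Hermite component of degree one.

**Step 3: The fourth cumulant is negative.** The weights $W_s$ depend only on the magnitudes $|g_i|$. Averaging over the independent signs gives

$$\mathbb EX_t^2=\mathbb EQ,\qquad \mathbb EX_t^4=3\mathbb EQ^2-2\mathbb ER.$$

The first two claims of the lemma now follow from (3)–(5). The fourth cumulant of $X_t$ is $k_4=3\operatorname{Var}Q-2\mathbb ER$.

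Let $Y_s=-g_s\partial_sW_s$. Every $W_i$ is nonincreasing in $|g_s|$, so $Y_s\ge0$ and $g_sZ_s\ge g_s^2W_sY_s$. Inequality (6) and integration by parts give

$$\operatorname{Var}Q\le2\sum_s\xi_s^2\,\mathbb E(g_sW_s^2-Z_s)^2,\qquad \mathbb ER=\sum_s\xi_s^2\,\mathbb E\big[3g_s^2W_s^4-4g_s^2W_s^3Y_s\big].$$

The terms $g_s^2W_s^4$ cancel in the resulting bound on $k_4$, leaving

$$k_4\le\sum_s\xi_s^2\,\mathbb E\big[-4g_s^2W_s^3Y_s+6Z_s^2\big].$$

Keeping only the summand $j=s$ in $W_s$ and in $Y_s$ shows that $W_s\ge c/K_s$ and $Y_s\ge c\kappa g_s^2/K_s^3$. By (3) and (4), $k_4\le-c\kappa t+C\kappa^2t$. For small enough $\kappa_0$,

$$k_4\le-c\kappa t\qquad(0\le\kappa\le\kappa_0).\tag{7}$$

**Step 4: The characteristic function.** We need an error term proportional to $\kappa$, so we differentiate in $\kappa$. Assume $\nu^2t\le1$. Let $\Pi=\prod_s\cos(\nu A_s)$, and let $\Pi_s$ be the same product without factor $s$. Averaging over signs gives $\mathbb E\cos(\nu X_t)=\mathbb E\Pi$. For $\Psi=e^{\nu^2\mathbb EQ/2}\,\mathbb E\Pi$,

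$$e^{-\nu^2\mathbb EQ/2}\,\dot\Psi=-\frac{\nu^2}2\operatorname{Cov}(\dot Q,\Pi)-\nu\sum_s\mathbb E\big[\dot A_s(\sin\nu A_s-\nu A_s\cos\nu A_s)\Pi_s\big].\tag{8}$$

For the second term, use $|\sin v-v\cos v-v^3/3|\le|v|^5$ and $|\Pi_s-1|\le\nu^2Q/2$. By (3) and (5), this term equals $-\frac{\nu^4}{12}\mathbb E\dot R+O(\nu^6t^2)$.

For the first term, the inequality $|\cos v-e^{-v^2/2}|\le v^4$ gives

$$\big|\Pi-(1-\nu^2Q/2+\Theta)\big|\le\nu^4R,\qquad \Theta=e^{-\nu^2Q/2}-1+\nu^2Q/2.$$

Here $|\partial_s\Theta|\le\nu^4Q|\partial_sQ|$. By (3), (5) and (6),

$$\operatorname{Var}Q+\operatorname{Var}\dot Q\le Ct,\qquad \operatorname{Var}\Theta\le C\nu^8t^3,\qquad \mathbb ER^2\le Ct^2.$$

By Cauchy–Schwarz, the first term of (8) equals $\frac{\nu^4}4\operatorname{Cov}(\dot Q,Q)+O(\nu^6t^2)$.

Now $\dot k_4=6\operatorname{Cov}(\dot Q,Q)-2\mathbb E\dot R=O(t)$ and $e^{\nu^2\mathbb EQ/2}=1+O(\nu^2t)$. Therefore

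$$\dot\Psi=\frac{\nu^4}{24}\dot k_4+O(\nu^6t^2)$$

uniformly in $\kappa\in[0,1]$. At $\kappa=0$ the variable $X_t$ is Gaussian, so $\Psi=1$ and $k_4=0$. Integrating and applying (7) yields

$$\Psi-1\le-c\kappa t\nu^4+C\kappa t^2\nu^6.$$

For $\nu^2t\le\nu_0^2$ with $\nu_0$ small, this gives $1-\Psi\ge c\kappa t\nu^4$. Multiplying by $e^{-\nu^2\mathbb EQ/2}\ge c$ proves the last claim. ∎

## C Proof of Theorem 4.1

Both parts follow from one construction that handles an interval of step sizes. Recall that $\ell=\alpha\varepsilon/\delta$.

**Proposition C.1.** *There is $c_*>0$, depending only on $\beta_1,\beta_2$, with the following property. Let $T\ge1$ be an integer, $\varepsilon\le1/80$, $\kappa\le\kappa_0$ and $\mu\le1/(2\sqrt d)$. Suppose that*

$$\frac1{28T}\le\ell_-\le\ell_+,\qquad T^{3/2}\,\frac{\ell_+}{\ell_-}\le c_*\kappa\sqrt n.\tag{9}$$

*Then one noiseless $C^\infty$ problem in $\mathcal F_1$ satisfies $\mathbb P(\tau_\varepsilon>T)\ge3/4$ for every $\ell\in(0,\frac1{28T}]\cup[\ell_-,\ell_+]$.*

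*Proof.* **Construction.** Let $\rho''$ be a smooth probability density supported in $[0,2]$, symmetric about $1$ and bounded by $1$. Integrating twice gives a convex $\rho$ with $\rho=0$ on $(-\infty,0]$, $\rho(v)=v-1$ on $[2,\infty)$, and $0\le\rho'\le1$.

In the run on the linear loss, the event $\mathcal E$ gives

$$|x_t|\le\frac{\ell}{1-\beta_1}\sum_{s=1}^t\xi_s^2\le C_2\ell t$$

for a constant $C_2$. Put $M=1+C_2\ell_+T$ and $\omega_*=\nu_0/(\ell_-\sqrt T)$. For the integers $j$ with $\ell_-/(2\ell_+)\le2^j\le\sqrt T$, put $\omega_j=2^j\omega_*$ and $\gamma_j=2^{-|j|}$. Define

$$U(y)=\sum_j\rho\big(\gamma_jw_{\omega_j}(y)-2\big),\qquad \Lambda(y)=M-\rho\big(M+1-U(y)\big),$$

$$f(x,y)=\varepsilon\,\rho\big(x+\Lambda(y)+3\big).$$

Then $0\le\Lambda\le M$. Moreover, $\Lambda=0$ where $U=0$, and $\Lambda=M$ where $U\ge M+1$.

**Membership in $\mathcal F_1$.** We have $\sum_j\gamma_j\le3$, $\sum_j\gamma_j^2\le5/3$ and

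$$\sum_j\gamma_j\omega_j\le\omega_*\big(\tfrac43+\log_2\sqrt T\big)\le56T\le\sqrt n/6.$$

The last inequality follows from (9) for small $c_*$. The factor $\rho'(\gamma_jw_{\omega_j}-2)$ vanishes unless $w_{\omega_j}>0$. Lemma 3.2 therefore gives

$$\|\nabla U\|\le6,\qquad \|\nabla^2U\|\le7,\qquad \operatorname{Tr}\nabla^2U\le7.$$

Since $\Lambda$ is a concave, nondecreasing, $1$-Lipschitz function of $U$ with second derivative at least $-1$,

$$\|\nabla\Lambda\|\le6,\qquad \|\nabla^2\Lambda\|\le43,\qquad \operatorname{Tr}\nabla^2\Lambda\le7.$$

Hence $\|\nabla f\|\le7\varepsilon$, $\|\nabla^2f\|\le80\varepsilon$ and $\operatorname{Tr}\nabla^2f\le44\varepsilon$. Also $f\ge0$ and $f(0)=2\varepsilon$. Thus $f\in\mathcal F_1$.

**Case 1: $\ell\le1/(28T)$.** Given the past, $p_t$ is an odd, $7\varepsilon$-Lipschitz function of $u_t$. The Gaussian Poincaré inequality gives $\mathbb Ep_t^2\le49\varepsilon^2$. The first coordinate of $g_t$, and hence that of $\hat m_t$, therefore has mean absolute value at most $7\varepsilon$. Consequently,

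$$\mathbb E\max_{t\le T}|x_t|\le7\ell T\le1/4.$$

With probability at least $3/4$, we have $x_t\ge-1$ for all $t\le T$. At all such points $\partial_xf=\varepsilon$.

**Case 2: $\ell\in[\ell_-,\ell_+]$.** First consider the run on the linear loss. For $1\le t\le T$, choose $j$ so that $\nu=\omega_j\ell$ satisfies $\nu_0/2<\nu\sqrt t\le\nu_0$. Equivalently,

$$\frac{\ell_-}{2\ell}\sqrt{T/t}<2^j\le\frac{\ell_-}{\ell}\sqrt{T/t}.$$

This $j$ belongs to our index set, and $4^j\le T/t$.

Condition on $\xi\in\mathcal E$. The gap in Lemma 3.1 is at least $c\kappa/t$. The bracket in (2), evaluated at $\omega_j$ and $y_t$, differs from this gap in $L^2$ by at most

$$\frac{\nu^2}2\sqrt{\frac{\mathbb E_\xi X_t^4}n}+\frac1{\sqrt n}\le\frac C{\sqrt n}.$$

By Chebyshev's inequality and a union bound, the bracket is at least half the gap for every $1\le t\le T$, except with probability $CT^3/(n\kappa^2)$. By (9), this is at most $0.05$ for small $c_*$.

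If $j\le0$, then $\gamma_j/\omega_j=1/\omega_*$. If $j>0$, then $\gamma_j/\omega_j=4^{-j}/\omega_*\ge t/(T\omega_*)$. In both cases,

$$\gamma_jw_{\omega_j}(y_t)\ge\frac{c\kappa\sqrt n}{\omega_*T}\ge\frac{c\kappa\sqrt n\,\ell_-}{\sqrt T}\ge\frac c{c_*}\,\ell_+T\ge7M,$$

again for small $c_*$, because $M\le(28+C_2)\ell_+T$.

Each $w_\omega$ is $2$-Lipschitz. Hence $U\ge7M-5\ge M+1$ within distance one of $y_t$. Since $x_t\ge-M$, it follows that

$$f(x,y)=\varepsilon(x+M+2)\quad\text{on the unit ball around }\theta_t,\qquad1\le t\le T.$$

On the unit ball around $\theta_0=0$, we have $U=0$ and $f=\varepsilon(x+2)$.

Finally, $\mathbb P(\|u_t\|>2\sqrt d)\le1/d$. Except with probability $T/d\le0.05$, all queries therefore lie in these balls. On the intersection of the three good events, the finite differences of $f$ equal those of the linear loss. By induction the two runs coincide through time $T$. Thus, with probability at least $0.85$, $\|\nabla f(\theta_t)\|=\varepsilon$ for all $0\le t\le T$. ∎

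*Proof of Theorem 4.1.* Take $C_0=1/\kappa_0$, and recall that $n\ge d/2$.

For (a), set $T=\lfloor c(\kappa^2d)^{1/3}\rfloor$ and $\ell_-=\ell_+=\max\{\ell,1/(28T)\}$.

For (b), set $T=\lfloor c(\kappa^2d)^{1/5}\rfloor$, $\ell_-=1/(28T)$ and $\ell_+=1$.

In both cases (9) holds for small $c$ when $T\ge1$. If $T=0$, the loss $\varepsilon\rho(x+3)$ suffices. ∎

## D Proof of Theorem 4.2

Add a constant to $f$ so that $\inf f=0$. We use the standard virtual iterate for momentum methods (see Ghadimi et al., 2015). Its distance from the true iterate grows like $\sqrt d$, so smoothness alone does not compare the two gradients well enough. We compare them through the heat flow.

### D.1 Auxiliary lemma

Let $P_hf(x)=\mathbb Ef(x+\sqrt h\,u)$ with $u\sim\mathcal N(0,I_d)$, and put $D_h=f-P_hf+rh/2$. The heat equation and Assumption 4.1 give $D_h\ge0$. Since $D_h$ is also $2$-smooth,

$$\|\nabla f-\nabla P_hf\|^2=\|\nabla D_h\|^2\le4D_h.\tag{10}$$

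Moreover, $\nabla^2P_hf(x)=h^{-1/2}\,\mathbb E[\nabla f(x+\sqrt h\,u)u^\top]$. Bessel's inequality, applied to each row, gives $\|\nabla^2P_hf\|_F^2\le1/h$.

**Lemma D.1.** *Let $B$ be a standard Brownian motion in $\mathbb R^d$, let $x$ be an integrable random point known at time zero, and let $S$ be an integrable stopping time. For every $H>0$,*

$$\mathbb E\|\nabla f(x+B_S)-\nabla f(x)\|^2\le C\big(\mathbb ED_H(x)+\mathbb ES/H\big),\tag{11}$$

$$\mathbb ED_H(x)\le\mathbb Ef(x)-\mathbb Ef(x+B_S)+\frac r2(\mathbb ES+H)+\sqrt{dH}\;\mathbb P(S<H).\tag{12}$$

*Proof.* By Itô's formula, $f(x+B_h)-rh/2$ is a supermartingale. For $h<H$, both $P_{H-h}f(x+B_h)$ and $N_h=\nabla P_{H-h}f(x+B_h)$ are martingales.

Let $S'=\min\{S,H/2\}$. The Itô isometry and optional stopping give

$$\mathbb E\|N_{S'}-N_0\|^2\le2\mathbb ES/H,\qquad \mathbb ED_{H-S'}(x+B_{S'})\le\mathbb ED_H(x).$$

Applying (10) at times $0$ and $S'$ proves (11) with $B_{S'}$ in place of $B_S$. Since $\mathbb P(S\ne S')\le2\mathbb ES/H$ and $\|\nabla f\|\le1$, inequality (11) follows.

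For $S''=\max\{S,H\}$, optional stopping from time $H$ gives

$$\mathbb Ef(x+B_{S''})\le\mathbb EP_Hf(x)+\tfrac r2(\mathbb ES''-H)=\mathbb Ef(x)-\mathbb ED_H(x)+\tfrac r2\mathbb ES''.$$

Finally, $\mathbb E\|B_{S''}-B_S\|\le\sqrt{dH}\,\mathbb P(S<H)$ and $f$ is $1$-Lipschitz. This proves (12). ∎

### D.2 Proof of the theorem

Let $K\ge4$ be a large constant, chosen at the end. Set

$$k=\Big\lceil\frac{\log d}{1-\beta_1}\Big\rceil,\quad J=\mathbf 1_{\{\beta_1>0\}}\Big\lceil\frac{Kk}{\varepsilon^4}\Big\rceil,\quad \eta=\frac{\varepsilon^2}{K(r+J)},\quad T=\Big\lceil\frac K{\eta\varepsilon^2}\Big\rceil.$$

Take $\alpha=\eta\delta$ and $C_1=K^2$. The value of $T$ has the required order. The constants $C$ below do not depend on $K$.

**Step 1: Auxiliary iterates.** Let $I_t=\mathbf 1\{\tau_\varepsilon\ge t\}$, which is known before step $t$. Put $h_t=I_t\nabla F(\theta_{t-1};z_t)$ and $e_t=h_t/\|h_t\|$, with $e_t=0$ if $h_t=0$. Using fresh standard normals $\chi_t$, define

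$$q_t=\langle h_t,u_t\rangle+(1-I_t)\chi_t,\qquad \tilde u_t=u_t+(\chi_t-\langle e_t,u_t\rangle)e_t.$$

Given the past and $z_t$, the vector $\tilde u_t$ is standard Gaussian and independent of $q_t$. Also $\mathbb Eq_t^2\le1$ and

$$\|q_tu_t-q_t\tilde u_t\|_{L^2}\le2.\tag{13}$$

Let $c_{ts}=\sum_{j=s}^ta_{js}$ and $c_s=\sum_{j\ge s}a_{js}\in[1,(1-\beta_1)^{-1}]$. The linearized and virtual iterates are

$$\bar\theta_t=-\eta\sum_{s=1}^tc_{ts}\,q_su_s,\qquad \psi_t=-\eta\sum_{s=1}^tc_s\,q_su_s.$$

**Step 2: Removing the preconditioner.** Smoothness gives $|p_s-\langle\nabla F(\theta_{s-1};z_s),u_s\rangle|\le\mu\|u_s\|^2/2$. Since $\mu\le1/d$, each coordinate of $g_s$ has fourth moment at most $C$. Coordinatewise,

$$\Big|\frac{\alpha\hat m_s}{\sqrt{\hat v_s}+\delta}-\eta\hat m_s\Big|\le\frac\eta\delta\,|\hat m_s|\sqrt{\hat v_s}.$$

By Jensen and Cauchy–Schwarz, the vector on the right has $L^2$ norm at most $C\eta\sqrt d/\delta$. Summing both kinds of error gives, for $t\le T$,

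$$\|I_{t+1}(\theta_t-\bar\theta_t)\|_{L^2}\le C\eta T\big(\sqrt d/\delta+\mu d^{3/2}\big)\le C\varepsilon/K.\tag{14}$$

**Step 3: Descent.** Condition on the past, $z_t$ and $q_t$. The component of $u_t$ orthogonal to $e_t$ remains standard Gaussian on $e_t^\perp$, where the Hessian of $f$ has trace at most $r+1$. By the heat equation on this subspace, the conditional mean of $f(\psi_t)$ is at most

$$f\big(\psi_{t-1}-\eta c_t\langle e_t,u_t\rangle^2h_t\big)+\tfrac12(r+1)\eta^2c_t^2q_t^2.$$

Smoothness then yields

$$\mathbb Ef(\psi_t)\le\mathbb Ef(\psi_{t-1})-\eta c_t\,\mathbb E\big[I_t\langle\nabla f(\psi_{t-1}),\nabla f(\theta_{t-1})\rangle\big]+Cr\eta^2.\tag{15}$$

Sum over $t\le T$, use $2\langle v,w\rangle\ge\|w\|^2-\|v-w\|^2$, and apply (14). We obtain

$$\varepsilon^2\,\mathbb P(\tau_\varepsilon\ge T)\le\frac{C\varepsilon^2}K+C\Gamma,\qquad \Gamma=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\psi_t)-\nabla f(\bar\theta_t)\|^2.\tag{16}$$

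If $\beta_1=0$, then $\psi_t=\bar\theta_t$ and $\Gamma=0$. It remains to show that $\Gamma\le C\varepsilon^2/K$ when $\beta_1>0$.

**Step 4: The heat-flow defect is small on average.** Consider a sum $\sum_s\sigma_s\tilde u_s$ over consecutive steps, where $\sigma_s$ is a deterministic multiple of $q_s$. Each $\sigma_s$ can be revealed before $\tilde u_s$. Inserting independent Brownian bridges therefore represents the sum as $B_S$, where $S=\sum_s\sigma_s^2$ is a stopping time and the earlier history is known at time zero.

By (13), we may thus write $\psi_{t+J}=\psi_t+B_S+E$, with

$$\mathbb E\|E\|\le C\eta J,\qquad \mathbb ES\le C\eta^2J,\qquad S\ge\eta^2\sum_{s=t+1}^{t+J}q_s^2.$$

Given the past and $z_s$, the variable $q_s$ is centered Gaussian with variance $v\in[0,1]$, and $\mathbb E[v\mid\text{past}]\ge\varepsilon^2$. Since $(1+v)^{-1/2}\le1-v/4$ on $[0,1]$,

$$\mathbb E[e^{-q_s^2/2}\mid\text{past}]\le e^{-\varepsilon^2/4}.$$

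For $H=\eta^2\varepsilon^2J/4$, Markov's inequality gives $\mathbb P(S<H)\le e^{-\varepsilon^2J/8}\le d^{-1/2}$. As $r\eta\le1$, inequality (12) yields

$$\mathbb ED_H(\psi_t)\le\mathbb Ef(\psi_t)-\mathbb Ef(\psi_{t+J})+C\eta J.$$

By (15) and $\eta J\le1$, we have $\mathbb Ef(\psi_t)\le C$ for $t<J$. Telescoping, with $f\ge0$ and $1/T\le\eta$, gives

$$\frac1T\sum_{t=0}^{T-1}\mathbb ED_H(\psi_t)\le C\eta J.\tag{17}$$

**Step 5: Comparing the gradients.** Put $t'=\max\{t-k,0\}$. We have $0\le c_s-c_{ts}\le C\beta_1^{t-s}$ and $\beta_1^k\le1/d$. Hence

$$\Big\|\eta\sum_{s\le t'}(c_s-c_{ts})\,q_su_s\Big\|_{L^2}\le C\eta.$$

Together with (13), this shows that each of $\bar\theta_t$ and $\psi_t$ has a representation $\psi_{t'}+B_S+E$, with $\mathbb ES\le C\eta^2k$ and $\|E\|_{L^2}\le C\eta k$. Applying (11) to each representation separately gives

$$\mathbb E\|\nabla f(\psi_t)-\nabla f(\bar\theta_t)\|^2\le C\Big(\mathbb ED_H(\psi_{t'})+\frac k{\varepsilon^2J}+\eta^2k^2\Big).$$

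Average over $t$, using (17), $D_H(0)\le2$ and $k\le J$. The result is

$$\Gamma\le C\Big(\eta J+\frac k{\varepsilon^2J}\Big)\le\frac{C\varepsilon^2}K.$$

By (16), $\mathbb P(\tau_\varepsilon\ge T)\le C/K$, which is at most $1/4$ for large $K$. ∎
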